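# Minor Piece Endgames in Fog of War Chess

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fog of War chess, a player sees only the squares to which his pieces can move. Gehnen and Stannat showed that a king and a rook cannot guarantee a win against a lone king. We ask how little material suffices if White may randomize and accepts an arbitrarily small risk. We play without draw rules, with White to move, on any board with at least four ranks and four files.

A single knight suffices. If it stands next to its king and the king is off the edge, White wins with probability at least 1−ε for every ε > 0, even without knowing where Black starts. The statement is false for ε = 0. Two bishops of opposite colours win in the same sense, if both stand next to such a king and neither is in a corner. In contrast, against any number of light-squared bishops, Black can win at least as often as he loses, if he starts on an unattacked light square at distance at least four from the White king.

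## 1 Introduction

Fog of War chess, or Dark chess, is a chess variant in which most of the board is hidden from each player. Zhang and Sandholm [7] built a superhuman program for it, and Gehnen and Stannat [5] began the theory of its endgames. They proved that a queen or two rooks guarantee a win against a lone king whose starting square is known, and that one rook does not.

A guaranteed win must also work against a defender who always guesses right. For that question, as observed in [5], Black might as well see the whole board. But a lone king actually sees only eight squares. This suggests the question of this article: *how little material does White need if he exploits the blindness of the lone king?* We let White toss coins, and we ask for a winning probability arbitrarily close to one.

The closest earlier statement we know is a remark in [7, Appendix A]. It calls king and knight versus king "a strong position", and notes that two bare kings draw apart from some positions on the edge. We know of no earlier bound on the winning probability with the knight. In Kriegspiel, Ferguson gave randomized mates with bishop and knight [3] and with two bishops [4], in some positions of the latter with probability arbitrarily close to one.

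This kind of win goes back to Everett [2] and is called *limit-sure* in [1]. For general finite games with hidden information it is undecidable, even without an opponent [6].

We treat three endgames, always without draw rules. Section 2 contains the main result: a knight next to its king, with the king off the edge, wins with probability arbitrarily close to one (Theorem 9). In classical chess this material cannot even set up a checkmate. White does not need to know Black's starting square, but then probability one is in general out of reach (Proposition 11).

Section 3 shows that a bishop cannot replace the knight. If Black starts at distance at least four from the White king, on an unattacked square of the bishop's colour, White wins with probability at most 1/2. More bishops of that colour do not help (Theorem 12).

Section 4 shows that two bishops of opposite colours win like the knight, provided that both stand next to a king off the edge and neither is in a corner (Theorem 16). Open questions follow in Section 5.

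### 1.1 Rules

The board is a rectangle with at least four ranks and four files. We use the rules of [5].

- The pieces move as usual, and passing is not allowed. White moves first.
- A king may move to an attacked square. A player wins by capturing the opposing king.
- After every move of either side, each player sees his own pieces and the squares to which they could move. Black has only a king, so he sees only the adjacent squares.
- The repetition rule and the fifty-move rule are ignored. Nobody wins an endless game.

Both players remember everything and may use private coins. Black knows the starting position and White's strategy, but not the outcomes of White's coins.

### 1.2 Notation

The *distance* between two squares is counted in king moves. An *inner* square is one that is not on the edge, and its *block* is the 3×3 area centred on it. Black starts on $x_0$ and stands on $x_t$ after his $t$-th move. Thus White makes move $t$ while Black is on $x_{t-1}$.

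We use algebraic notation. In local arguments we translate, rotate or reflect the board so that the White king is on d4. Some named squares may then be off the board, which only removes options for Black.

With a knight, a *formation* consists of the king on an inner square and the knight on an adjacent square. The following notions refer to a fixed starting formation.

A *defence* consists of a starting square for Black and a deterministic rule. The rule selects a king move for every finite record of Black's squares and views from White's first move on, whether or not that record can occur. The *blind path* $y_0,y_1,\dots$ of a defence is the path it takes when none of these views contains a White piece.

A *plan* is a deterministic strategy for White that stops, on White's turn, after a bounded number of moves. It captures the Black king whenever possible, also at the moment of stopping. It *beats* a defence if it captures the king. It *fails* against a defence if it neither beats it nor stops in a formation. We regard fixed sequences of moves as plans and call them *lines*.

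A plan is *safe* for a set $\mathcal T$ of defences if it fails against no member. The set $\mathcal T$ is *resistant* if it is nonempty and no plan that is safe for it beats any member.

## 2 Knight and King vs. King

We first reduce the problem to showing that there is no resistant set. We then exclude such sets in three stages:

1. There is none if Black is certain to start far from White's pieces.
2. There is none if the White king is on b2, because from there White can reach the first case.
3. Any resistant set would allow White to bring his king to b2.

### 2.1 Preliminary lemmas

With the king on d4, the knight can circle him along

e4 – c3 – d5 – e3 – c4 – e5 – d3 – c5 – e4.

It attacks the following squares outside the block.

| Knight | Attacked squares | Knight | Attacked squares |
|---|---|---|---|
| e4 | d2, d6, f2, f6, g3, g5 | c4 | a3, a5, b2, b6, d2, d6 |
| c3 | a2, a4, b1, b5, d1, e2 | e5 | c6, d7, f3, f7, g4, g6 |
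| d5 | b4, b6, c7, e7, f4, f6 | d3 | b2, b4, c1, e1, f2, f4 |
| e3 | c2, d1, f1, f5, g2, g4 | c5 | a4, a6, b3, b7, d7, e6 |

A *walk* is a line of knight moves along this cycle, with changes of direction allowed. Walks are always safe. The White king does not step next to Black, and he recaptures if the knight is taken.

We use two facts constantly. First, against a safe plan, no member of a resistant set ever stands on an attacked square on White's turn. Second, a defence answers two lines identically for as long as they look the same to it. So a square is excluded for Black as soon as it is attacked in *some* safe line that he cannot tell from the one being played.

**Lemma 1.** *Let a plan $P$ be safe for a resistant set $\mathcal T$. Fix a complete record of White's observations during $P$ that occurs against some member. The continuations of the members that produce this record form a resistant set for the formation reached.*

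*Proof.* Suppose a plan $Q$ is safe for these continuations and beats one of them. Play $P$, continue with $Q$ if the record occurs, and stop otherwise. This plan is safe for $\mathcal T$ and beats a member, a contradiction. ∎

The next lemma turns the absence of resistant sets into a strategy. Weighting options by powers of a small number is the standard device for limit-sure wins [1, 2].

**Lemma 2.** *Suppose that no formation has a resistant set. Then there is a constant $c$, depending only on the board, with the following property. For every $\varepsilon\in(0,1/2]$ and every formation, White has a strategy that wins within $\varepsilon^{-c}$ moves with probability at least $1-\varepsilon$, whatever Black's starting square and strategy are.*

*Proof.* Fix a formation. The defences form a product of finite sets, hence a compact space. The outcome of a plan depends on finitely many coordinates. So the defences it beats, and those against which it fails, form sets that are open and closed.

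Call a finite list of plans *good* if every defence against which one of them fails is beaten by an earlier one. A concatenation of good lists is good. Let $\mathcal T$ be the set of defences that are beaten by no plan of any good list.

Suppose $\mathcal T\neq\emptyset$. Since $\mathcal T$ is not resistant, some plan $P$ is safe for it and beats a member. The defences against which $P$ fails form a compact set outside $\mathcal T$, so finitely many good lists suffice to beat all of them. Concatenating these lists and appending $P$ gives a good list that beats a member of $\mathcal T$, a contradiction.

Hence $\mathcal T=\emptyset$. By compactness, a single good list $P_0,\dots,P_M$ beats every defence. There are finitely many formations, so $M$ and the lengths of the plans are bounded in terms of the board.

Let $\delta=\varepsilon/2$. White plays in rounds. In each round he takes the list of the current formation and plays $P_i$ with probability proportional to $\delta^i$.

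Given Black's coins and the past, Black follows some defence during the round. Let $P_j$ be the first plan that beats it. None of $P_0,\dots,P_j$ fails against it. So the round is won with probability at least $p=(1-\delta)\delta^M$, and the probability of failure is at most $\delta/(1-\delta)$ times the probability of a win.

Summing over the rounds, the total probability $f$ of a failure satisfies $f\le\frac{\delta}{1-\delta}(1-f)$, that is, $f\le\delta$. The probability that $\lceil p^{-1}\ln(1/\delta)\rceil$ rounds pass without a win or a failure is at most $\delta$. The number of moves in these rounds is bounded by a polynomial in $1/\varepsilon$. ∎

### 2.2 Stage 1: A distant king is lost

Call a set of defences *remote* if every member starts at distance at least 3 from both White pieces. We first show that such a defender cannot come closer.

**Lemma 3.** *Let $\mathcal T$ be resistant and remote, with the White king on d4. Then every blind path of $\mathcal T$ stays at distance at least 3 from d4 forever.*

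*Proof.* Assume that this holds up to time $t$ for all members, and that some member has $y_{t+1}=s$ at distance 2. Choose a square $r$ of the block adjacent to $s$, and a walk of length $t$ that does not end on $r$. For $t\ge1$ this is possible because there are two choices for the last move. For $t=0$ the knight is not adjacent to $s$, because $\mathcal T$ is remote.

White plays the walk, moves the king to $r$, and moves him back. Before its move $t+1$, no member is adjacent to the block, so every member follows its blind path. It then stands at distance at least 2 from d4, so the king can return. The line is safe and beats the member that goes to $s$, a contradiction. ∎

**Lemma 4.** *No resistant set is remote.*

*Proof.* Suppose that $\mathcal T$ is both. Call an inner square $L$ *cleared* if there is a line of some length $T$, ending in a formation with the king on $L$, such that

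- no member sees a White piece during the line, and
- every blind path is at distance at least 3 from $L$ at all times $t\ge T$.

The king's starting square is cleared by Lemma 3. We show that if d4 is cleared and e4 is inner, then e4 is cleared.

After the line that clears d4, all moves inside the block of d4 go unseen. The king can leave d4 and return in two moves, or in three moves around a triangle. So he can use up any number $k\ge2$ of moves. The knight reaches any square of its cycle in at most four moves.

Hence, for every $t\ge T+6$, there are safe unseen lines of length $t$ that end with the knight on e3, on e4 and on e5. Together they attack g2, g3, g4, g5 and g6. Therefore every blind path is at distance at least 3 from e4 for $t\ge T+6$. White now arranges to have the knight on d5 after move $T+6$ and plays Ke4. This clears e4.

It follows that all inner squares are cleared. For large $t$, a blind path is then at distance at least 3 from every inner square, which is impossible. ∎

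### 2.3 Stage 2: The king on b2

A knight changes colour with every move. If Black knows this rhythm and does the same, he can avoid ever stepping on a square it attacks. White breaks the rhythm with king moves, and near a corner he can make them out of sight.

**Lemma 5.** *No formation with the king on b2 has a resistant set.*

*Proof.* Here the squares have their true names. Let $Z$ be the block of b2, and suppose that $\mathcal T$ is resistant. By Lemma 1 we may assume that the knight is on c3. Note that a1, a2, b1 and b2 cannot be seen from outside $Z$.

*Waiting.* For $t\ge3$, let the line $W_t$ consist of Na2 and then $t-1$ king moves within {a1, b1, b2} that end on b2. Let $W_t'$ be its mirror image, which starts with Nb1. We claim that all these lines are safe and that no blind path enters $Z$.

We have $y_0\notin Z$, and the unseen move Na2 gives $y_1\notin Z$. From outside $Z$, the square c1 is seen only from d1 and d2, and a3 only from a4 and b4. So each member makes its second move without having seen anything in at least one of the walks Na2, Nc1 and Nb1, Na3. This gives $y_2\notin Z$.

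Now let $t\ge3$ and assume that $y_0,\dots,y_{t-1}\notin Z$ for all members. Then $W_t$ and $W'_t$ are safe, and they are unseen until Black's move $t$. Hence $y_t\notin Z$, which proves the claim. The knight attacks b4 from a2 and d2 from b1, so we also get

$$y_t\notin\{\text{b4},\text{d2}\}\qquad(t\ge3).$$

*Striking.* Let $t\ge4$. After $W_{t-1}$, the move Nc1 attacks d3. The only square outside $Z$ adjacent to both c1 and d3 is d2, which is excluded. So a member heading for d3 would not notice the move, and hence $y_t\ne$ d3.

Likewise, Nc3 attacks d1, and the only square outside $Z$ adjacent to both c3 and d1 is d2. Hence $y_t\ne$ d1. By symmetry, $y_t\notin$ {c4, a4}.

It follows that the line $W_4$, Nc1, Nb3 is unseen until Black's sixth move. It attacks d4, so $y_6\ne$ d4.

We have now excluded for $y_6$ every square within distance 2 of b2. Thus $y_6$ is at distance at least 3 from both b2 and a2. Lemma 1, applied to $W_6$, gives a remote resistant set. This contradicts Lemma 4. ∎

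### 2.4 Stage 3: Bringing the king to b2

Throughout this stage, $\mathcal T$ is resistant, the king is on d4 with block $Z$, and the knight is on e4. White wants to play Ke4, so he must exclude f3, f4 and f5. We compare the two mirror-image walks

$$A=\text{Nc3, Nd5}\qquad\text{and}\qquad B=\text{Nc5, Nd3}.$$

**Lemma 6.** *Suppose a member has $x_2\in$ {f3, f4, f5, g3, g4, g5} against $A$ or against $B$. Then it has the same views and makes the same two moves against both.*

*Proof.* The square $x_1$ lies outside $Z$ and next to $x_2$. So it is e2, or e6, or on file f or beyond.

Suppose $x_1\in$ {e2, e6}. The square $x_0$ is not in $Z$. It is not d2 or d6 either, since these are attacked from e4. Hence $x_0$ is adjacent to neither c3 nor c5, and Black answers Nc3 and Nc5 alike. One of these moves attacks $x_1$, a contradiction.

So $x_1$ and $x_2$ are on file f or beyond, and $x_0$ is on file e or beyond. From there Black sees the knight on none of its new squares in either walk. ∎

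If Black stands in the way, the knight can spot him without being seen. Knowing where he is, White can then afford a short king excursion. We apply this idea twice.

**Lemma 7.** *No member has $x_3=$ f4 against the walk $A$, Nc3, or against the walk $B$, Nc5.*

*Proof.* Such a member has $x_2\in$ {f3, f5, g3, g4, g5}. By Lemma 6 it cannot tell the two walks apart. So the set $\mathcal S$ of these members is the same for both walks. Suppose $\mathcal S\neq\emptyset$.

Continue the first walk with Nd5 and the second with Nd3. In both cases White sees Black on f4 exactly if the defence belongs to $\mathcal S$. A member of $\mathcal S$ sees nothing, and in both cases it moves to the same square $x_4\in$ {f3, f5, g3, g4, g5}. Let $x_5$ be its answer to a fifth move that it does not see. White has the following options.

1. He plays Nc3 or Nc5, respectively. These moves are unseen, so $x_5\notin Z\cup$ {e2, e6}.
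2. He plays Kc4 and then Kd4 if he has just seen Black on f4, and stops otherwise. The move Kc4 is unseen, and the return is safe because $x_5\notin Z$ for all of $\mathcal S$. The knight stays on d5 or d3, so $x_5\notin$ {f2, f4, f6}.
3. He plays Ne3 or Ne5, respectively. If $x_4$ is on file g, these moves are unseen, so $x_5\notin$ {f3, f5}.

If $x_4$ is f3 or f5, the first two options exclude all its neighbours on files e and f. If $x_4$ is on file g, the last two exclude all its neighbours on file f. So $x_5$ is on file g or beyond for all of $\mathcal S$.

Apply Lemma 1 to the walk $A$, Nc3, Nd5, Nc3 and a record in which the fourth move reveals Black on f4. This gives a remote resistant set, contradicting Lemma 4. ∎

**Lemma 8.** *No member has $x_2\in$ {f3, f4, f5} against $A$.*

*Proof.* The square f4 is attacked from d5. By Lemma 6 and the symmetry between $A$ and $B$, it suffices to exclude f5. Suppose that the set $\mathcal S$ of members with $x_2=$ f5 is nonempty.

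By Lemma 6, a member of $\mathcal S$ cannot distinguish the three walks

$$A,\ \text{Ne3};\qquad A,\ \text{Nc3};\qquad B,\ \text{Nc5}.$$

Its answer $x_3$ is a neighbour of f5 outside $Z$. The first walk excludes g4, the second excludes f4 by Lemma 7, and the third excludes e6. So $x_3\in$ {f6, g5, g6}.

Now let White play $A$, Ne3. The last move reveals Black on f5 exactly if the defence belongs to $\mathcal S$. None of e3, d5 and c4 is visible from $x_3$. So a member of $\mathcal S$ gives the same answer $x_4$ to each of the following fourth moves.

1. White plays Nc4 or Nd5. This gives $x_4\notin Z\cup$ {f4, f6}.
2. White plays Kd5 and then Kd4 if he has just seen Black on f5, and stops otherwise. This is safe because $x_4\notin Z$ for all of $\mathcal S$. The king attacks e6 and the knight attacks f5, so $x_4\notin$ {e6, f5}.

Every remaining neighbour of f6, g5 or g6 is on rank 7, or on file g or beyond. It is therefore at distance at least 3 from d4 and c4. Apply Lemma 1 to the walk $A$, Ne3, Nc4 and a record in which the third move reveals Black on f5. Again we obtain a remote resistant set, contradicting Lemma 4. ∎

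**Theorem 9.** *For every board with at least four ranks and four files there is a constant $c$ with the following property. Let White have a king on an inner square and a knight next to it, with White to move and no draw rules. For every $\varepsilon\in(0,1/2]$, White has a strategy that captures the lone Black king within $\varepsilon^{-c}$ moves with probability at least $1-\varepsilon$, whatever Black's starting square and strategy are.*

*Proof.* Suppose that some formation has a resistant set. Name the king's square d4, and name any inner square horizontally or vertically next to it e4. By Lemma 1 we may first walk the knight to e4.

By Lemma 8, the line Nc3, Nd5, Ke4 is safe. So Lemma 1 gives a resistant set with the king on e4. Repeating this, we obtain a resistant set with the king on the true square b2, contradicting Lemma 5. Hence Lemma 2 applies. ∎

For example, put the two kings and the knight g1 on their initial squares. Then 1. Nf3 and 2. Ke2 reach a formation before Black can interfere, and the theorem applies.

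### 2.5 The risk cannot be removed

The following defence is also the key to Section 3. For two bare kings it gives the draw noted in [7].

**Lemma 10.** *Let White have a king and any number of bishops on light squares, possibly none. Let Black be to move. Suppose his king has two mutually adjacent neighbours $u$ and $v$, both at distance at least 2 from the White king, and both dark if White has a bishop. Then Black can ensure that he is at least as likely to win as White.*

*Proof.* Black moves to $u$ or $v$ according to a fair coin and then alternates between them. He captures the White king as soon as he can.

No bishop ever sees or attacks him. So White's observations are independent of the coin until the White king first moves next to $u$ or $v$, and White cannot win before that. When it happens, Black is adjacent to the White king for at least one outcome of the coin, and it is Black's turn. ∎

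**Proposition 11.** *On the 8×8 board, let the White king be on d4 with the knight next to it, and let Black's starting square be unknown to White. No strategy of White wins with probability one against all starting squares and strategies of Black.*

*Proof.* Let $Z$ be the block of d4. We first check the following claim.

(∗) *Given two consecutive squares of the knight's cycle, every square outside $Z$ has a neighbour outside $Z$ that is attacked from neither.*

A knight attacks at most two squares of any 3×3 area, and a non-corner square outside $Z$ has at least five neighbours outside $Z$. The corners a8, h8 and h1 have neighbours on rank 8 or file h, which are out of range. For a1, the neighbour a2 is attacked only from c3, and b2 only from c4 and d3. Neither c4 nor d3 is next to c3 on the cycle. This proves (∗).

Consider the moves White makes as long as he observes no sign of Black. If they almost surely form an endless walk, Black survives by alternating between h8 and h7. Otherwise, with positive probability, White plays some fixed walk followed by a fixed move $\mu$ of another kind.

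Applying (∗) backwards in time, Black can choose a path that stays unseen during this walk. It can end on any square outside $Z$ that the knight does not attack at the end of the walk.

If $\mu$ is a king move, the king's new square has neighbours of both colours outside $Z$. The knight attacks only one colour. So Black can be waiting on one of these neighbours and capture the king.

If $\mu$ takes the knight to a square $z\notin Z$, then by (∗) Black can be waiting next to $z$ and capture the knight. Note that $z$ is not a corner. Fix squares $k_1,k_2$ to which the White king moves next with positive probability, as long as he sees nothing.

Suppose Black is to move on a non-corner square and cannot capture the bare king. Then Lemma 10 applies, with $u$ and $v$ on a side facing away from the White king. The only exception is that Black is on the edge and the White king stands directly opposite, two squares away.

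If the exception occurs at $k_1$, then up to symmetry $z$ is a3, a4 or a5. Black moves one step along the file to a square that is not directly opposite $k_2$. After White moves to $k_2$, Black either captures him or uses Lemma 10. In every case White fails to win with positive probability. ∎

## 3 Bishop and King vs. King

A bishop has no rhythm to break, but it never sees the squares of the other colour. This is enough for Black, even if White knows where he starts.

**Theorem 12.** *Let White have a king and bishops on light squares only, and let White move first. Let Black start at distance at least 4 from the White king, on a square known to White.*

1. *If this square is light and not attacked, Black can ensure that he is at least as likely to win as White. In particular, he holds White's winning probability to at most 1/2.*
2. *If this square is dark and inner, and White has only one bishop, Black can hold White's winning probability to at most 5/6.*

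*Proof.* In both cases White cannot capture on the first move.

(1) Take one horizontal and one vertical neighbour of Black's square. They are dark and adjacent to each other. After White's first move they are at distance at least 2 from the White king. So Lemma 10 applies.

(2) Use coordinates in which Black is on $(0,0)$ and the White king has first coordinate at most $-4$. Black moves to one of $(0,1)$, $(1,0)$ and $(0,-1)$, uniformly at random.

A bishop that attacks both $(0,1)$ and $(0,-1)$ stands on $(\pm1,0)$, and then it does not attack $(1,0)$. So Black survives White's second move with probability at least 1/3. He then applies Lemma 10 to $(0,0)$ and a suitable one of $(1,\pm1)$. White wins with probability at most $2/3+1/6=5/6$. ∎

The first case covers the two kings and the bishop f1 on their initial squares.

## 4 Two Bishops and King vs. King

Now let White have two bishops of opposite colours. A *formation* consists of the king on an inner square and both bishops next to him, neither in a corner of the board. One bishop is diagonally adjacent to the king, and we call it the *post*. We call the other the *runner*.

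With the king on d4, a *walk* moves the runner along c4 – d5 – e4 – d3 – c4. Walks are again safe, and Lemmas 1 and 2 hold with the same proofs. We follow the same three stages.

**Lemma 13.** *There is no resistant set whose members all start at distance at least 3 from the White king.*

*Proof.* Suppose there is one. The proof of Lemma 3 needs a king move after which a given square $s$ at distance 2 is attacked. Play any walk of the required length. If a free square of the block is adjacent to $s$, the king goes there. Otherwise a bishop is diagonally adjacent to $s$, and any king move will do. So all blind paths stay at distance at least 3.

As in Lemma 4, it remains to show that if d4 is cleared and e4 is inner, then e4 is cleared. Moves inside the block of d4 go unseen and can be undone to restore the formation. The king can again use up any number $k\ge2$ of moves beforehand.

The runner can reach e4. Once the king steps aside, the post can reach e3 and e5 by way of d4. Bishops on these three squares attack g2, g3, g5 and g6. So all blind paths avoid these four squares from some time on.

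If a blind path visits g4 at a sufficiently late time $t$, it therefore comes from file h. At least one of e3 and e5 is inner, say e5. White arranges to have the king on e5 and the bishops on d4 and e4 after move $t-1$, and then plays Bf5. This is a formation, so the line is safe. The last move is invisible from file h and attacks g4, a contradiction.

Hence all blind paths eventually stay at distance at least 3 from e4. White places the bishops on e5 and d5 and plays Ke4, which clears e4. ∎

**Lemma 14.** *No formation with the king on the true square b2 and the post on c3 has a resistant set.*

*Proof.* Suppose there is one. By Lemma 1 we may assume that the runner is on b1. Then $x_0$ is outside the block and is neither d2 nor d3.

White plays Ba2. The post attacks b4, d2 and d4, and the runner attacks c4. The only squares within distance 2 of b2 left for $x_1$ are d1, d3 and a4.

The alternative move Bc2 attacks all three. So a member that goes to one of them must be able to tell Ba2 from Bc2. This requires $x_0$ to be adjacent to c2, and hence $x_0=$ d1. But none of the three squares can be reached in one move from d1.

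Thus $x_1$ is at distance at least 3 from b2 for all members. This contradicts Lemmas 1 and 13. ∎

**Lemma 15.** *Let $\mathcal T$ be resistant, with the king on d4, the runner on c4 and the post on e3 or e5. If e4 is inner, then both lines Bd5, Ke4 and Bd3, Ke4 are safe for $\mathcal T$.*

*Proof.* Both lines end in a formation, so we only have to exclude $x_1\in$ {f3, f4, f5}. Suppose that a member goes there in one of them.

The square $x_0$ is outside the block. It is not e2 or e6, since these are attacked from c4. So it is on file f or beyond, and Black cannot tell Bd5 from Bd3. But the post attacks f4, the move Bd5 attacks f3, and the move Bd3 attacks f5. This is a contradiction. ∎

**Theorem 16.** *The conclusion of Theorem 9 also holds if White has a king on an inner square and two bishops of opposite colours next to it, neither in a corner of the board.*

*Proof.* Suppose that some formation has a resistant set. Seen from the king, the post lies in one horizontal and one vertical direction. By Lemmas 1 and 15, the king can step to an inner square in either of these directions, and we again have a resistant set. A first step exists because the post is not in a corner.

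After a step, the new post lies behind the king, on whichever side White prefers. So the next step may have any direction except the one just used. The inner squares form a grid of size at least 2×2, so White can repeat a direction by inserting a step sideways and a step back.

Hence the king can enter b2 from c2 or b3, with the new post on c3. This contradicts Lemma 14, and Lemma 2 applies. ∎

## 5 Final Comments and Open Questions

Guaranteed wins and wins with arbitrarily small risk give very different verdicts on the pieces. A rook is too weak for the former [5], while a knight guarded by a king off the edge is enough for the latter. Knight and bishop, which are equally useless against a lone king in classical chess, come apart.

Our proofs depend on the absence of draw rules, and we have not estimated the exponent $c$. How fast can the risk decrease with the number of moves, and what are the knight's winning chances under the fifty-move rule?

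Proposition 11 uses that Black's starting square is hidden. If it is known, from which positions does the knight win with probability one? We also leave open which positions with the king on the edge, or with an unguarded knight, are won with probability arbitrarily close to one.

Finally, our bound for the bishop is better for Black when he starts on the bishop's colour. From a dark square, our defence has to cross one light square before it can toss the coin of Lemma 10. It would be interesting to know how much White really gains from this.
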